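# A conservation law behind the compression of invariant directions in neural nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Paccolat et al. conjectured that gradient descent from small weights makes a one-hidden-layer ReLU net insensitive to the input directions on which the label does not depend, whatever the task. Their analysis stops at the time $t^\star\sim\log(1/\alpha)$ at which the output, of initial scale $\alpha$, becomes of order one. We control the later stages of training through a conservation law. We work at infinite width and infinite data, with a balanced initialization, a convex Lipschitz loss, and neither weight decay nor noise.

The law is exact for Student inputs in dimension $d\ge3$, namely Gaussian vectors multiplied by a suitable random factor $1+O(d^{-1/2})$. Any error signal that depends only on the $d_\parallel$ informative coordinates then moves the neurons like an incompressible fluid. We deduce that, for every task, when the weights grow by a factor $R$, the uninformative ones grow by at most $CR^{d_\parallel/(d+d_\parallel)}$. This holds at all times and for all $\alpha$ if the output weights start positive. If they have both signs, the loss is smooth and $\alpha\le1$, it holds up to times of order $\alpha^{-d/(3d+4d_\parallel)}$. The exponent of $R$ is optimal for $d_\parallel=1$.

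For Gaussian inputs in large dimension the law is approximate, and for balanced classes it guarantees compression up to times of order $\sqrt d\,t^\star$, hinge loss included. Finally, for wide finite nets trained on $p$ Gaussian points, we prove compression by a factor at least of order $\sqrt p$ at the end of the first stage, as $\alpha\to0$, for every balanced task with a regular boundary.

## 1 Introduction and related works

A common explanation for the performance of neural nets is that they learn to disregard the directions of input space along which the label is constant. Paccolat, Petrini, Geiger, Tyloo and Wyart [1] made this idea quantitative for a one-hidden-layer ReLU net trained by plain gradient descent with a small output scale $\alpha$. When the label depends on one coordinate, they found that the ratio $\Lambda$ of informative to uninformative weights grows until sampling noise stops it at $\Lambda\sim\sqrt p$. They observed the same effect for a cylindrical boundary, and conjectured it for all labels that depend on a linear subspace.

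Their calculation covers the first stage of learning, which lasts a time $t^\star\sim\log(1/\alpha)$ and during which neurons do not interact. This stage only finds the neurons best correlated with the label. To fit a general task, further neurons must grow and existing groups must split, typically after plateaus that again last a time of order $\log(1/\alpha)$. An instability acting for so long multiplies a perturbation by a power of $1/\alpha$, which could undo all the compression gained. Grönwall's lemma therefore protects compression only for a time comparable to $t^\star$, and the stages have been followed one by one only for special targets.

We show that compression persists for a reason that does not involve the task. The uninformative weights of a neuron grow at a fixed fraction of the rate at which the cloud of neurons expands around it. This expansion is limited by the volume available in weight space, however many stages there are.

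### 1.1 Our contribution

Results (i)–(iv) concern the gradient flow of an infinitely wide net on the population loss, from a balanced initialization. They require no regularity of the label.

In Section 3 we show that (i) for isotropic Student inputs, every error signal that depends only on the informative coordinates preserves an explicit measure on weight space.

In Section 4 we obtain our main result. (ii) The uninformative weights are bounded by a power $\kappa<1$ of the total weights, with $\kappa=d_\parallel/(d+d_\parallel)$ for Student inputs of unit variance. The bound holds forever when the output weights start positive. For mixed signs and a smooth loss it holds for a time polynomial in $1/\alpha$. If the classes are balanced and some neuron is positively correlated with the label, $\Lambda$ then exceeds a power of $1/\alpha$ from $t^\star$ until that polynomial time. (iii) The exponent $\kappa$ cannot be lowered when $d_\parallel=1$.

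In Section 5 we return to the Gaussian inputs of [1] and allow the hinge loss. (iv) For large $d$ the conservation law has a small defect, and compression lasts for a time at least of order $\sqrt d\,t^\star$. (v) In the finite model of [1], $\Lambda\gtrsim\sqrt p$ at the end of the first stage for every balanced task with a regular boundary. A matching upper bound holds when the best neurons are finite in number.

### 1.2 Related works

Adaptation to a hidden subspace is well understood for norm-constrained and max-margin predictors [2, 3]. Among dynamical results valid for general targets, the closest is that of Mousavi-Hosseini et al. [4]. They use Stein's lemma to show that SGD on the first layer removes the uninformative weights if the weight decay is large enough, and they report failure without it. Other mechanisms rely on mini-batch noise [5] or Langevin noise [6]. Proofs that the subspace is recovered typically use layer-wise or two-timescale training, or restrict the target [7–11].

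For the unregularized mean-field flow [12], Hajjar and Chizat [13] proved that the output depends on the uninformative coordinates only through their norm, and reduced the dynamics to a lower-dimensional equation (see also [7]). We use this symmetry, which by itself does not make the uninformative weights small. To our knowledge, no earlier result keeps them small for arbitrary targets beyond times comparable to $t^\star$, with both layers trained together and no regularization.

The conserved balance between layers [14] is a function of the parameters, and laws of that kind are studied systematically in [15]. The law found here involves the density of neurons. It combines Liouville's formula with Stein's identity for elliptical distributions [16]. Balanced initializations and the regularity of the mean-field ReLU flow appear in [3, 17]. Our treatment of the first stage uses the decoupling of neurons from [18], and a monotonicity property of homogeneous flows related to [19].

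## 2 General considerations on the model

### 2.1 Linear invariant tasks

The input is $x=(x_\parallel,x_\perp)\in\mathbb R^{d_\parallel}\times\mathbb R^{d_\perp}$, with $d_\parallel,d_\perp\ge1$ and $d=d_\parallel+d_\perp$. A *task* is a conditional law of the label $y=\pm1$ given $x$ that depends only on $x_\parallel$. As in [1], neurons act on
$$\xi=(v,1),\qquad v=x/\sqrt d .$$
We consider two input distributions.

- **Gaussian model:** $x\sim\mathcal N(0,I_d)$.
- **Student model:** $x$ has density proportional to $|\xi|^{-(d+\nu)}$, with $\nu>4$.

In the second case, $x$ is a standard Gaussian vector multiplied by an independent factor $(d/\chi^2_\nu)^{1/2}$. The choice $\nu=d+2$, with $d\ge3$, gives identity covariance and a factor $1+O_P(d^{-1/2})$. This is the case quoted in the abstract.

### 2.2 Learning algorithm

A neuron has first-layer parameters $u=(\omega_\parallel,\omega_\perp,b)\in\mathbb R^{d+1}$ and an output weight $\beta$. We write $\omega=(\omega_\parallel,\omega_\perp)$ and $s=|\omega_\perp|$. Averages over neurons are denoted $\langle\cdot\rangle$, and averages over data $\mathbb E$. The predictor and the loss are
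$$F(x)=\alpha f(x)+b_0,\qquad f(x)=\langle\beta\,(u\cdot\xi)_+\rangle,\qquad L=\mathbb E\,\ell(yF(x)).$$
The function $\ell\ge0$ is convex and 1-Lipschitz, and $\ell'$ is Lipschitz near $0$. This includes the hinge loss. We call $\ell$ *smooth* if $\ell'$ is globally Lipschitz, as for the logistic loss.

Define the residual and the associated potential by
$$r_t(x)=-\mathbb E[\,y\,\ell'(yF_t(x))\mid x\,],\qquad \varphi_r(u)=\mathbb E[\,r(x)(u\cdot\xi)_+].$$
Note that $|r_t|\le1$. The gradient flow reads
$$\dot\beta=\varphi_{r_t}(u),\qquad \dot u=\beta\,\nabla\varphi_{r_t}(u),\qquad \dot b_0=\eta\,\mathbb E r_t ,$$
where $\eta\ge0$ is fixed. The net of [1] has $\eta=0$. By homogeneity, a small $\alpha$ is equivalent to initial weights of size $\sqrt\alpha$.

Initially $b_0=0$, $u\sim\mathcal N(0,I_{d+1})$ and $\beta=\varepsilon|u|$. This balanced choice replaces the independent Gaussian $\beta$ of [1]. The net is called

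- *signed* if $\varepsilon=\pm1$ is uniform and independent of $u$;
- *positive* if $\varepsilon=1$.

Positive nets with an output bias can represent the single-stripe and cylinder classifiers of [1]. Since $\beta^2-|u|^2$ is conserved, the signs never change and
$$\dot u=\varepsilon|u|\,\nabla\varphi_{r_t}(u).\tag{1}$$

We call a function of $x$ *radial* if it depends only on $(x_\parallel,|x_\perp|)$. For a smooth loss the solution is unique and its residual is radial. For other losses $\ell'$ stands for a subgradient, and our results hold for every solution with a radial residual. Such solutions exist (Appendix A).

### 2.3 Amplification factor and characteristic time

Set
$$R^2=\langle|u|^2\rangle,\qquad \Omega_\parallel^2=\langle|\omega_\parallel|^2\rangle,\qquad \Omega_\perp^2=\langle s^2\rangle,\qquad \Lambda=\sqrt{\frac{d_\perp}{d_\parallel}}\;\frac{\Omega_\parallel}{\Omega_\perp}.$$
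This $\Lambda$ is the global amplification factor of [1], and $\Lambda(0)=1$.

The loss is nonincreasing along the flow. Moreover $\frac{d}{dt}(\alpha R^2+b_0^2/\eta)=2\mathbb E[r_tF]$, with the second term omitted if $\eta=0$. Convexity gives $-z\ell'(z)\le\ell(0)$, so
$$\alpha R(t)^2\le\alpha(d+1)+2\ell(0)\,t.\tag{2}$$

Let $r^\circ=-\ell'(0)\,\mathbb E[y|x]$ be the residual of the zero predictor, and let $\varphi^\circ=\varphi_{r^\circ}$. Let $M$ be the maximum of $\varepsilon\varphi^\circ(u)$ over $|u|=1$ and over the signs present in the net. For a signed net, $M>0$ whenever $r^\circ\neq0$, by injectivity of the Radon transform. When $M>0$ we define
$$t^\star=\frac{\log(1/\alpha)}{2M}.$$

Constants $c,C>0$ never depend on $\alpha$ or $t$. In Sections 3 and 4.1 they do not depend on the task either.

## 3 The conservation law

### 3.1 Transport of the neuron density

The following estimates are proved in Appendix A.

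**Lemma 1.** *In both models, suppose that $|r|\le A|\xi|$. Then $\nabla\varphi_r$ is locally Lipschitz on $\{u\ne0\}$, with $|\nabla\varphi_r|\le CA$ and $|\nabla^2\varphi_r|\le CA/|u|$ almost everywhere. If $r$ is radial, then also $|\nabla_{\omega_\perp}\varphi_r|\le CA\,s/|u|$.*

Given an exponent $N$, define the *defect* of a radial residual by
$$D_r(u)=|u|\left(N\,\frac{\omega_\perp\cdot\nabla_{\omega_\perp}\varphi_r}{s^2}-\Delta\varphi_r\right),$$
where $\Delta$ is the Laplacian in $u$. Let $\rho_t$ be the density of $u$ among the neurons of a given sign $\varepsilon$.

**Lemma 2.** *Along almost every trajectory of (1),*
$$\rho_t(u_t)\,|u_t|\,s_t^N=\rho_0(u_0)\,|u_0|\,s_0^N\,\exp\int_0^t\varepsilon D_{r_\tau}(u_\tau)\,d\tau.\tag{3}$$

**Proof.** By Lemma 1, the field $X_t=\varepsilon|u|\nabla\varphi_{r_t}$ is Lipschitz in $u$, uniformly in $t$, and $s$ stays positive if it starts positive. For such a field the flow is bi-Lipschitz, and Liouville's formula
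$$\rho_t(u_t)=\rho_0(u_0)\exp\Big(-\int_0^t\operatorname{div}X_\tau(u_\tau)\,d\tau\Big)$$
holds for almost every $u_0$ [20]. Using $u\cdot\nabla\varphi=\varphi$, we find
$$\operatorname{div}X=\varepsilon\Big(|u|\Delta\varphi+\frac{\varphi}{|u|}\Big),\qquad \frac{d}{dt}\log|u|=\frac{\varepsilon\varphi}{|u|},\qquad \frac d{dt}\log s=\varepsilon|u|\frac{\omega_\perp\cdot\nabla_{\omega_\perp}\varphi}{s^2}.$$
Combining these gives (3). ∎

Since the flow preserves null sets, bounds on $D_r$ that hold almost everywhere can be inserted in (3).

**Theorem 1 (conservation law).** *Consider the Student model, take $N=d+\nu-2$, and let $r$ be bounded and radial. The following hold for almost every $u$.*

*(a) If $r$ depends only on $x_\parallel$, then $D_r=0$. Hence any bounded time-dependent residual of this kind preserves the measure*
$$\frac{du}{|u|\,|\omega_\perp|^{N}}.$$

*(b) If $r$ is nonincreasing in $|x_\perp|$, then $D_r\le0$.*

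*(c) If $|r(x)-\bar r(x_\parallel)|\le A|\xi|$ for some bounded $\bar r$, then $|D_r|\le CA$.*

**Proof.** The density $\pi$ of $v$ is proportional to $|\xi|^{-N-2}$, so
$$\nabla_v\big(|\xi|^2\pi\big)=-Nv\,\pi.$$

We start with (b). Write $r=h(v_\parallel,|v_\perp|^2)$, with $h$ bounded and nonincreasing in its second argument on all of $\mathbb R$. Mollify $h$ in that argument, so that $\nabla_{v_\perp}r=-g\,v_\perp$ with $g\ge0$ bounded and radial. Also replace the ReLU by a mollification $\sigma$, which is convex. An integration by parts in $v_\perp$ gives
$$N\nabla_{\omega_\perp}\varphi_r=N\,\mathbb E[r\,\sigma'(u\cdot\xi)\,v_\perp]=\mathbb E[r\,\sigma''(u\cdot\xi)|\xi|^2]\,\omega_\perp-\mathbb E[g\,|\xi|^2\sigma'(u\cdot\xi)\,v_\perp].$$
The coefficient of $\omega_\perp$ is exactly $\Delta\varphi_r$. Put $z=\omega_\perp\cdot v_\perp$ and $a=u\cdot\xi-z$. Symmetrizing under $v_\perp\to-v_\perp$, we obtain
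$$N\,\omega_\perp\cdot\nabla_{\omega_\perp}\varphi_r-s^2\Delta\varphi_r=-\tfrac12\,\mathbb E\big[g\,|\xi|^2\,z\,\big(\sigma'(a+z)-\sigma'(a-z)\big)\big]\le0 .$$
When the mollifications are removed, $\varphi_r$ converges locally uniformly. The inequality thus holds in the sense of distributions, and by Lemma 1 it holds almost everywhere.

Statement (a) is (b) applied to $r$ and $-r$. For (c), linearity and (a) give $D_r=D_{r-\bar r}$, which Lemma 1 bounds by $CA$. ∎

### 3.2 From volume to weights

Regions where $s$ is large have little invariant volume, so they can hold few neurons. To state this precisely, define
$$V=\Omega_\parallel^{\,d_\parallel}\log\big(e+R/\Omega_\parallel\big).$$
At fixed $R$ this expression increases with $\Omega_\parallel$. Therefore
$$V\le2R^{d_\parallel}\qquad\text{and}\qquad V\le\max(1,\Omega_\parallel)^{d_\parallel}\log(e+R).\tag{4}$$

**Lemma 3.** *Let $n=N-d_\perp$ and assume $n>d_\parallel+2$. If the integral in (3) is at most $E$ for almost every neuron, then*
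$$\Omega_\perp(t)\le C\,\big(e^{E}\,V(t)\big)^{1/n},$$
*where $C$ depends only on $d$, $d_\parallel$ and $N$.*

**Proof.** The function $\rho_0|u|s^N$ is bounded, so (3) gives $\rho_t(u)\le Ce^E|u|^{-1}s^{-N}$. For $\lambda,s_1>0$,
$$\int_{|\omega_\parallel|\le\lambda\Omega_\parallel}\int_{|b|\le\lambda R}\frac{db\,d\omega_\parallel}{(|\omega_\parallel|^2+b^2)^{1/2}}\le C\lambda^{d_\parallel}V,\qquad \int_{s>s_1}s^{-N}d\omega_\perp=Cs_1^{-n}.$$
By Markov's inequality, a fraction at most $2/\lambda^2$ of the neurons lies outside the domain of the first integral. Take $s_1=z(e^EV)^{1/n}$. The fraction of neurons with $s>s_1$ is then at most
$$2\lambda^{-2}+C\lambda^{d_\parallel}z^{-n}.$$
The choice $\lambda=z^{n/(d_\parallel+2)}$ turns this into $Cz^{-2n/(d_\parallel+2)}$. The exponent exceeds $2$, so integrating against $2z\,dz$ proves the claim. ∎

## 4 Student model

### 4.1 A power law for the uninformative weights

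The actual residual depends on $|x_\perp|$, because the output does. Parts (b) and (c) of Theorem 1 handle this feedback. In this section
$$n=\nu+d_\parallel-2,\qquad\kappa=d_\parallel/n<1.$$
The condition $n>d_\parallel+2$ of Lemma 3 is the assumption $\nu>4$.

**Theorem 2.** *In the Student model, for every task,*
$$\Omega_\perp(t)\le C\,V(t)^{1/n}\le C'R(t)^{\kappa}\tag{5}$$
*in each of the following cases:*

*(a) the net is positive, and $\alpha>0$ and $t\ge0$ are arbitrary;*

*(b) the net is signed, the loss is smooth, $\alpha\le1$, and $t\le T_\alpha:=c\,\alpha^{-(1-\kappa)/(3+\kappa)}$.*

*The constants depend only on $d$, $d_\parallel$, $\nu$ and, in case (b), on $\ell$.*

For $\nu=d+2$ we have $\kappa=d_\parallel/(d+d_\parallel)$ and $T_\alpha=c\,\alpha^{-d/(3d+4d_\parallel)}$.

**Proof.** (a) The output is a positive mixture of convex functions. It is strictly convex because $\rho_t>0$ almost everywhere. Being radial, it is strictly increasing in $|x_\perp|$. Since $\ell(yF)$ is convex in $F$, the residual is nonincreasing in $|x_\perp|$, for any choice of subgradients. By Theorem 1(b), Lemma 3 applies with $E=0$.

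(b) The ReLU is 1-Lipschitz, so
$$|F(x)-F(x_\parallel,0)|\le\alpha\langle|u|s\rangle|\xi|\le\alpha R\,\Omega_\perp|\xi|.$$
As $\ell'$ is Lipschitz, Theorem 1(c) with $\bar r=r_t(x_\parallel,0)$ gives $|D_{r_t}|\le C\alpha R\Omega_\perp$. Lemma 3 thus applies with
$$E(t)=C\alpha\int_0^tR\,\Omega_\perp\,d\tau .$$
As long as $E\le1$, it yields (5). Together with (2), this gives
$$E(t)\le C\alpha\int_0^tR^{1+\kappa}d\tau\le C\alpha^{(1-\kappa)/2}\,t\,(1+t)^{(1+\kappa)/2}.$$
If $c\le1$ is small enough, the right-hand side is at most $1/2$ for $t\le T_\alpha$. By continuity, $E$ does not reach $1$ before $T_\alpha$. ∎

Case (a) includes large $\alpha$. A positive net that starts in the lazy regime has $\Omega_\perp/R\to0$ whenever its weights diverge.

### 4.2 Amplification effect

To turn (5) into a bound on $\Lambda$, we need to know that the weights become large and stay large. The next lemma is proved in Appendix B.

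**Lemma 4.** *In both models, assume $\mathbb Ey=0$ and $M>0$, and fix $\delta>0$. For $\alpha$ small enough and all $t\ge t^\star$,*
$$R\ge\alpha^{\delta-1/2}\qquad\text{and}\qquad\Omega_\parallel+\Omega_\perp\ge Q:=\alpha^{\delta}(\alpha t)^{-1/2}.$$

**Corollary 1.** *In either case of Theorem 2, assume $\mathbb Ey=0$ and $M>0$, and fix $\delta>0$. For $\alpha$ small enough,*
$$\Lambda(t)\ge\alpha^{\delta}\,(\alpha t)^{-(1-\kappa)/2}\ge\alpha^{\delta-(1-\kappa)/3}\qquad\text{for all }t^\star\le t\le T_\alpha ,$$
*where in case (a) we take $c=1$ in $T_\alpha$. In case (a), moreover, $\Omega_\perp/R\le\alpha^{(1-\kappa)/2-\delta}$ for all $t\ge t^\star$.*

**Proof.** We use the following observation. Suppose that
$$\Omega_\perp\le Z\max(1,\Omega_\parallel)^\kappa,\qquad Q\ge2,\qquad Q^{1-\kappa}\ge2Z.$$
If $\Omega_\parallel<Q/2$, then $\Omega_\perp\le ZQ^\kappa\le Q/2$, which contradicts Lemma 4. Hence $\Omega_\parallel\ge Q/2$ and
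$$\Lambda\ge c\,Q^{1-\kappa}/Z.\tag{6}$$

For $t\le T_\alpha\le\alpha^{-1/3}$, equations (2), (4) and (5) allow $Z=C\log^{1/n}(1/\alpha)$. Applying Lemma 4 with a sufficiently small exponent in place of $\delta$ gives the first claim. The second follows from $\Omega_\perp/R\le CR^{\kappa-1}$ and the lower bound on $R$. ∎

Since $T_\alpha/t^\star\to\infty$, this window contains any fixed number of stages of length $O(\log(1/\alpha))$.

### 4.3 Optimality of the exponent

The uninformative weights need not shrink in absolute terms. They can grow exactly as fast as (5) permits.

**Proposition 1.** *Consider the Student model with $d_\parallel=1$ and $\ell'(0)\ne0$, for either type of net. There is a task with noisy labels, $\mathbb Ey=0$ and $M>0$, with the following property. For every $\delta\in(0,1/2)$, all small $\alpha$ and all $t\le(1-\delta)t^\star$,*
$$ce^{Mt}\le R(t)\le Ce^{Mt}\qquad\text{and}\qquad\Omega_\perp(t)\ge c\,R(t)^\kappa .$$

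In this task a whole arc of directions is optimal, so the cloud of neurons expands without condensing. The proof is in Appendix C.

## 5 Gaussian model

### 5.1 Infinite training set

For Gaussian inputs the defect does not vanish, but it is small enough to give a useful bound for every radial residual.

Let $M_0$ be the maximum of $\varepsilon\,\mathbb E[r^\circ(\omega_\parallel\cdot x_\parallel+b)_+]$ over unit vectors $(\omega_\parallel,b)$ and the signs present in the net. It does not depend on $d_\perp$. Testing $\varphi^\circ$ on $(\omega_\parallel,0,b/\sqrt d)$ shows that $M\ge M_0/\sqrt d$ when $M_0>0$.

**Theorem 3.** *Consider the Gaussian model with $d\ge(d_\parallel+2)^2$, a signed or positive net, and any loss of Section 2.2. For every task, every $\alpha>0$ and every $t\ge0$,*
$$\Omega_\perp(t)\le C\,\big(e^{3t}\,V(t)\big)^{1/(d-1)},\tag{7}$$
*where $C$ depends only on $d$ and $d_\parallel$.*

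*Assume in addition that $\mathbb Ey=0$ and $M_0>0$. Let $K\ge1$ be such that*
$$a:=\frac12\Big(1-\frac{d_\parallel}{d-1}\Big)-\frac{2K}{M_0\sqrt d}>0 .$$
*Then for every $\delta>0$ and all small $\alpha$, we have $\Lambda(t)\ge\alpha^{\delta-a}$ throughout $[t^\star,Kt^\star]$.*

The growth rate allowed by (7) is of order $1/d$, whereas learning proceeds at a rate at least of order $1/\sqrt d$. For a fixed task, $K$ can thus be taken of order $\sqrt d$.

**Proof.** Take $N=d+d_\perp-1$, so that $n=d-1>d_\parallel+2$. Write $v_\perp=z\,\omega_\perp/s+v'$, with $v'$ orthogonal to $\omega_\perp$. As before, we compute with a mollified ReLU $\sigma$ and pass to the limit.

The potential is rotation invariant in $\omega_\perp$. Its Laplacian in the $d_\perp-1$ uninformative directions orthogonal to $\omega_\perp$ therefore equals $(d_\perp-1)\partial_s\varphi_r/s$. It also equals $\mathbb E[r\sigma''(u\cdot\xi)|v'|^2]$. Hence
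$$D_r=|u|\;\mathbb E\Big[r\,\sigma''(u\cdot\xi)\Big(\frac{d\,|v'|^2}{d_\perp-1}-1-|v_\parallel|^2-z^2\Big)\Big].$$

The variable $d|v'|^2$ has law $\chi^2_{d_\perp-1}$ and is independent of $(v_\parallel,z)$, which determines $u\cdot\xi$. Put $\zeta=\sqrt d\,b/|\omega|$ and let $\phi$ be the standard normal density. We use three facts:

- The density of $u\cdot\xi$ at $0$ is $\sqrt d\,\phi(\zeta)/|\omega|$.
- Given $u\cdot\xi=0$, the mean of $|v_\parallel|^2+z^2$ is $(d_\parallel+\zeta^2)/d$.
- We have $|u|/|\omega|\le(1+\zeta^2)^{1/2}$ and $(1+\zeta^2)^{3/2}\phi(\zeta)\le1$.

Since $|r|\le1$ and $d_\perp-1\ge d/2$, they give
$$|D_r|\le(1+\zeta^2)^{1/2}\phi(\zeta)\left(\sqrt{\frac{2d}{d_\perp-1}}+\frac{d_\parallel+\zeta^2}{\sqrt d}\right)\le2+\frac{d_\parallel}{\sqrt d}\le3 .$$
Lemma 3 with $E=3t$ proves (7).

For $t\le Kt^\star$ we have $e^{3t/(d-1)}\le\alpha^{-2K/(M_0\sqrt d)}$. The last claim then follows from (6), with $\kappa$ replaced by $d_\parallel/(d-1)$ and
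$$Z=C\alpha^{-2K/(M_0\sqrt d)}\log^{1/n}(1/\alpha).\qquad∎$$

### 5.2 Finite training set

We now take the setting of [1] without modification. There are $h$ neurons, all parameters are independent standard Gaussians, and the predictor is $\alpha(f-f_0)$, where $f_0$ is the initial output. The net follows the gradient flow of the hinge loss on $p$ Gaussian points. We allow any absolutely continuous solution, with the derivative of the ReLU at $0$ chosen in $[0,1]$. Let $t^\circ$ be the first time at which a training point reaches margin one.

The label is a function $y(x_\parallel)=\pm1$. We call it *regular* in either of two cases:

- $d_\parallel=1$ and $y$ has finitely many jumps;
- $d_\parallel\ge2$ and the discontinuities of $y$ meet each hyperplane of $\mathbb R^{d_\parallel}$ in a null subset of that hyperplane.

Stripes and cylinders are regular.

**Theorem 4.** *Let $y$ be regular with $\mathbb Ey=0$, and let $\delta>0$. There are $C,h_0,p_0$ such that for $h\ge h_0$ and $p\ge p_0$, with probability at least $1-\delta$,*
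$$\liminf_{\alpha\to0}\Lambda(t^\circ)\ge\sqrt p/C.$$
*If $|\varphi^\circ|$ has finitely many maximizers on the unit sphere, then on the same event $\limsup_{\alpha\to0}\Lambda(t^\circ)\le C\sqrt p$.*

In [1], the stability of the fixed points against uninformative perturbations was checked numerically for the models considered. Appendix D shows that it is automatic at the fixed points that dominate the net.

## 6 Conclusion

For an infinitely wide one-hidden-layer ReLU net trained on the Student population loss, compression follows from a constraint on volumes in weight space. The constraint does not depend on the task or on the sequence of plateaus that the dynamics visits. It gives the power law $\Omega_\perp\lesssim R^\kappa$, whose exponent is optimal for $d_\parallel=1$.

Several questions remain open. For signed nets we do not control times beyond $T_\alpha$, because neurons of one sign may enlarge their uninformative weights to cancel those of the other. For Gaussian inputs our bound guarantees compression only up to times of order $\sqrt d\,t^\star$. At finite $p$ we treat only the first stage. Extending the conservation law to finite training sets is the natural next step toward the learning-curve exponents predicted in [1], on which we make no claim.

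## A Regularity of the potential and existence of the flow

**Proof of Lemma 1.** The Gaussian density is bounded by a multiple of a Student density, so it suffices to treat the latter. The gradient
$$\nabla\varphi_r=\mathbb E[r\,1_{u\cdot\xi>0}\,\xi]$$
is continuous on $\{u\ne0\}$ and bounded by $A\,\mathbb E|\xi|^2$.

On $\{\omega\ne0\}$, the distributional Hessian is $|\omega|^{-1}$ times the integral of $r\pi\,\xi\xi^\top$ over the hyperplane $u\cdot\xi=0$. With $\zeta=b/|\omega|$, its norm is at most
$$\frac{CA}{|\omega|}\int_{\mathbb R^{d-1}}(1+\zeta^2+|w|^2)^{(3-d-\nu)/2}dw=\frac{C'A}{|u|}(1+\zeta^2)^{(3-\nu)/2}\le\frac{C'A}{|u|}.$$
The Lipschitz bound extends across $\{\omega=0\}$ by continuity.

If $r$ is radial, $\nabla_{\omega_\perp}\varphi_r$ vanishes at $s=0$. The last estimate follows from the Hessian bound when $s\le|u|/2$, and from the gradient bound otherwise. ∎

**Existence.** View $u$ as an element of $L^2$ of the initial law. For a smooth loss, two states $(u,b_0)$ and $(u',b_0')$ have residuals satisfying
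$$|r-r'|\le C\big(\alpha(R+R')\|u-u'\|_{L^2}+|b_0-b_0'|\big)|\xi|.$$
By Lemma 1 the flow is then a locally Lipschitz ODE on $L^2\times\mathbb R$ with linear growth, so it has a unique global solution. The data and the initial law are invariant under $O(d_\perp)$, and uniqueness makes the residual radial, as in [13].

For a general loss, mollify $\ell$. Along a subsequence, the residuals converge weak-$*$ in $L^\infty(dt\otimes\pi)$ to a radial limit. The fields in (1) are uniformly Lipschitz and linear in the residual, so the trajectories converge, and $F$ converges pointwise. Passing to the limit in the subgradient inequality shows that the limiting residual is admissible for $\ell$.

## B Escape from the initialization

We prove Lemma 4. Fix $\delta\in(0,1/2)$, and set $t_1=(1-\delta)t^\star$ and $q=\alpha R^2+|b_0|$.

**The output stays small until $t_1$.** The assumptions on the loss give $|\ell'(z)-\ell'(0)|\le C|z|$ for every subgradient. Since $|F|\le q|\xi|$,
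$$|r_t-r^\circ|\le Cq|\xi|,\qquad\frac{d}{dt}\log R\le M+Cq.\tag{8}$$
The residual is nonincreasing in $F$ and $\mathbb Er^\circ=0$. Comparing $F$ with $\alpha f$ therefore gives $\frac d{dt}|b_0|\le C\alpha R^2$. As long as $\int_0^tq\le1$, these bounds imply $q\le C\alpha e^{2Mt}$. By continuity, for small $\alpha$,
$$R\le Ce^{Mt}\quad\text{and}\quad q(t)+\int_0^tq\le C\alpha^\delta\qquad\text{on }[0,t_1].\tag{9}$$

**The loss drops.** For each neuron let $\mu=\varepsilon\varphi^\circ(u/|u|)$. The direction $u/|u|$ follows the spherical gradient of $\varepsilon\varphi_{r_t}$. By (8) and Lemma 1,
$$\dot\mu\ge-Cq,\qquad\frac d{dt}\log|u|=\mu+O(q).$$

A fixed positive fraction of the neurons starts with $\mu\ge M(1-\delta/4)$. For small $\alpha$ they keep $\mu\ge M(1-\delta/2)$ until $t_1$, and they reach
$$|u(t_1)|^2\ge\tfrac12|u(0)|^2\alpha^{-1+3\delta/2}.$$
A neuron with $\mu(t_1)<0$ had $\mu\le C\alpha^\delta$ throughout, so $|u(t_1)|\le2|u(0)|$. At time $t_1$ we thus have
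$$\mathbb E[r^\circ F]=\alpha\langle|u|^2\mu\rangle\ge c\alpha^{3\delta/2}-C\alpha .$$
For small $\alpha$, it follows that
$$L(t_1)\le\ell(0)-\mathbb E[r^\circ F]+Cq^2\le\ell(0)-\alpha^{2\delta}.$$

**The weights stay large.** The last bound persists for all $t\ge t_1$. Since $\mathbb Ey=0$, Jensen's inequality shows that every constant predictor has loss at least $\ell(0)$. As $\ell$ is 1-Lipschitz,
$$\alpha^{2\delta}\le\mathbb E|F_t(x)-F_t(0)|\le C\alpha R\,(\Omega_\parallel+\Omega_\perp)\le2C\alpha R^2 .$$
By (2), $\alpha R\le C\sqrt{\alpha t}$ for $t\ge t^\star\ge1$. Since $\delta$ is arbitrary, both claims follow. ∎

## C A task that saturates the bound

We prove Proposition 1. Here $n=\nu-1$ and $\kappa=1/n$.

**The task.** Let $\psi$ be a smooth compactly supported function with $0\le\psi\le1$ and $\psi=1$ on $[-2,2]$. Put
$$H(\zeta)=M\sqrt{1+\zeta^2}\,\psi(\zeta),\qquad r^\circ=H''(v_\parallel)/\pi_\parallel(v_\parallel),$$
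where $\pi_\parallel$ is the density of $v_\parallel$. For $M>0$ small enough we have $|r^\circ|\le|\ell'(0)|$, so this defines a task. It is balanced because $\int H''=0$. Two integrations by parts give
$$\varphi^\circ(\omega_\parallel,0,b)=|\omega_\parallel|\,H(-b/\omega_\parallel).$$
This lies between $0$ and $M|u|$, and equals $M|u|$ when $|b|\le2|\omega_\parallel|$.

We check that $M$ is the maximum over the whole sphere. Given $v_\parallel$, the variable $\omega_\perp\cdot v_\perp$ has the law of $s(a_1v_\parallel+a_0)$, where $(a_1,a_0)$ is a standard Gaussian pair divided by an independent $(\chi^2_{\nu+1})^{1/2}$. Hence
$$0\le\varphi^\circ(u)=\mathbb E\,\varphi^\circ(\omega_\parallel+sa_1,0,b+sa_0)\le M\big(\omega_\parallel^2+b^2+2s^2/n\big)^{1/2}\le M|u|.$$
So $M$ is the constant of Section 2.3, and (8) and (9) apply.

**The dynamics.** The potential $\varphi^\circ$ is $C^3$ on $\{\omega_\parallel\ne0\}$. Indeed, its Hessian is an integral over $v_\perp$ at $v_\parallel=-(b+\omega_\perp\cdot v_\perp)/\omega_\parallel$. This integral can be differentiated, because $r^\circ$ is smooth with compact support and $|v_\perp|^3(1+|v_\perp|^2)^{-(d+\nu)/2}$ is integrable on $\mathbb R^{d-1}$.

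At a point with $s=0$ and $|b|\le|\omega_\parallel|$, the spherical gradient of $\varphi^\circ$ vanishes. By symmetry, the $\omega_\perp$-block of the Hessian there is $\lambda I$ for some $\lambda$. Theorem 1(a) reads $N\lambda=M/|u|+d_\perp\lambda$, so $|u|\lambda=\kappa M$.

Let $w=s/|u|$, and consider a neuron with $\varepsilon=1$, $|b|\le|\omega_\parallel|$ and $w$ small. By (8) and Lemma 1,
$$\frac d{dt}\log|u|=M+O(w+q),\qquad\frac d{dt}\log s=\kappa M+O(w+q),\qquad\Big|\frac d{dt}\frac u{|u|}\Big|=O(w+q).$$
Take the neurons that start with $|b|\le|\omega_\parallel|/2$ and $w\le w_0$, for a small constant $w_0$. While these equations hold, $w\le2w_0e^{-(1-\kappa)Mt/2}$, and so $\int(w+q)\le C(w_0+\alpha^\delta)$. These neurons therefore stay in the region until $t_1$, and they satisfy
$$|u(t)|\ge\tfrac12|u(0)|e^{Mt},\qquad s(t)\ge\tfrac12s(0)e^{\kappa Mt}.$$
They form a fixed positive fraction of the net. Together with (9), this proves the proposition. ∎

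## D Finite $p$

We prove Theorem 4. Write $\varphi=\varphi^\circ=\mathbb E[y(u\cdot\xi)_+]$ and $M=\max_{|u|=1}|\varphi|>0$.

### D.1 The dominant fixed points

Since $v_\perp$ is independent of $(v_\parallel,y)$,
$$\varphi(u)=\mathbb E\,\varphi(\omega_\parallel,0,b+\omega_\perp\cdot v_\perp).\tag{10}$$
It follows that $|\varphi(u)|\le M(|\omega_\parallel|^2+b^2+s^2/d)^{1/2}$. As $d\ge2$, every maximizer $u^\star$ of $|\varphi|$ on the sphere has $s=0$. It also has $\omega_\parallel\ne0$, because $\mathbb Ey=0$.

Let $\varepsilon$ be the sign of $\varphi(u^\star)$. The function $M|u|-\varepsilon\varphi$ is minimal at $u^\star$, so both one-sided values of $\varepsilon\partial_b^2\varphi$ at $u^\star$ are at most $M$.

On $\{s=0\}$, $\partial_b^2\varphi$ equals $\sqrt d/|\omega_\parallel|$ times the integral of $y$ against the Gaussian density over a hyperplane of $\mathbb R^{d_\parallel}$. It is thus bounded by $C/|\omega_\parallel|$. By regularity of $y$, its only limit values at $u^\star$ are the one-sided values above. Equation (10) and Fatou's lemma give
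$$\limsup_{u\to u^\star}\varepsilon\,\partial_b^2\varphi(u)\le M.$$
Finally, Gaussian integration by parts yields $\nabla_{\omega_\perp}\varphi=d^{-1}(\partial_b^2\varphi)\,\omega_\perp$.

Let $\theta=(\beta,u)$ and $\Phi(\theta)=2\beta\varphi(u)/|\theta|^2$. This function attains its maximum $M$ exactly on the rays through the points $(\varepsilon,u^\star)$. By compactness, for all small $\gamma\le M/72$, the following bounds hold on the cone $\mathcal K=\{\Phi\ge M-7\gamma\}$:
$$|\omega_\parallel|\ge c|\theta|,\qquad|\beta|\ge|\theta|/2,\qquad-C\le\beta\,\partial_b^2\varphi/d\le2M/3.\tag{11}$$

### D.2 Sampling noise

Let $g_p(u)=p^{-1}\sum_iy^i\sigma'(u\cdot\xi^i)\,\xi^i$, where $\sigma'$ is the chosen derivative of the ReLU. Set
$$e_p=\sup_{u\ne0}|g_p-\nabla\varphi|,$$
the supremum also running over these choices.

Indicators of half-spaces multiplied by a fixed square-integrable function form a Donsker class [21, §2.5–2.6]. Almost surely, no hyperplane contains more than $d$ training points, so the value of $\sigma'(0)$ changes $g_p$ by $o_P(p^{-1/2})$. Hence $e_p=O_P(p^{-1/2})$. Moreover the process $G_p=\sqrt p\,(g_p-\nabla\varphi)_\perp$ is asymptotically equicontinuous on the sphere.

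### D.3 Neuronal dynamics

Before $t^\circ$, after a rescaling of time, each neuron obeys $\dot\beta=u\cdot g_p$ and $\dot u=\beta g_p$. Let $\Psi=\beta\,u\cdot g_p$. Then $\theta\cdot\dot\theta=2\Psi$ and $\dot\Psi=|\dot\theta|^2$ almost everywhere. The second identity holds because $\frac d{dt}(u\cdot\xi^i)=0$ at almost every time at which $u\cdot\xi^i=0$.

By the Cauchy–Schwarz inequality, the growth rate
$$\mu=\frac{d}{dt}\log|\theta|=\frac{2\Psi}{|\theta|^2}$$
is nondecreasing. Also $|\mu-\Phi|\le e_p$.

For $h$ and $p$ large, with probability at least $1-\delta/2$, we have $e_p\le\min(\gamma,C/\sqrt p)$ and some neuron starts with $\Phi>M-\gamma$. That neuron grows at rate at least $M-2\gamma$. The average training margin is an increasing affine function of the sum of the $\Psi$'s, which would diverge if this stage never ended. Hence $t^\circ<\infty$. All growth rates are at most $M+\gamma$, so $t^\circ\to\infty$ as $\alpha\to0$.

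Call a neuron *slow* if $\mu(t^\circ/2)<M-6\gamma$, and *fast* otherwise. By time $t^\circ$, a slow neuron has grown by at most $e^{(M-5\gamma/2)t^\circ}$. The share of the slow neurons in $\sum|\theta|^2$ therefore vanishes as $\alpha\to0$.

A fast neuron lies in $\mathcal K$ throughout $[t^\circ/2,t^\circ]$. There the vector $w=\omega_\perp/|\theta|$ satisfies
$$\dot w=-k(t)\,w+\frac{\beta}{|\theta|}\frac{G_p(u)}{\sqrt p},\qquad k=\mu-\frac{\beta\,\partial_b^2\varphi}{d}\in[M/4,\,C].\tag{12}$$
Consequently
$$|w(t^\circ)|\le e^{-Mt^\circ/8}+4e_p/M.$$
Together with $|\omega_\parallel|\ge c|\theta|$, this proves the lower bound on $\Lambda$.

Suppose now that the maximizers are finite in number. Each $G_p(u^\star)$ converges in law to a nondegenerate Gaussian. Choose first $c_1>0$ and then $\gamma$ small. Then $\mathcal K$ splits into disjoint pieces, one around each maximizer. For large $p$, with probability at least $1-\delta/2$, each piece satisfies
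$$|G_p(u^\star)|\ge2c_1\qquad\text{and}\qquad|G_p(u)-G_p(u^\star)|\le c_1\ \text{ on the piece}.$$
A fast neuron stays in one piece. Projecting (12) on $\varepsilon G_p(u^\star)$ gives a forcing term of at least $c_1/(2\sqrt p)$, and so
$$|w(t^\circ)|\ge c/\sqrt p-e^{-Mt^\circ/8}$$
once $t^\circ\ge2$. Summing over the fast neurons proves the upper bound on $\Lambda$. ∎
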